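\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Interventions in Generational Wealth Dynamics:\\ Three Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acharya, Arunachaleswaran, Kannan, Roth and Ziani model the feedback between a
population's wealth and its admission rate at a university, and prove one theorem for each
of three interventions. We give simpler, self-contained proofs of all three at full
strength. Two concern Gaussian dynamics with three fixed points, and describe how these
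points respond to the admission threshold and to the design of the test. We read both off
a single curve. The third says that a one-time subsidy is an optimal way out of the
low-wealth basin whenever the discount factor is at least the weight placed on spending. We
prove it with one telescoping sum, for arbitrary non-negative payments rather than only
constant ones.
\end{abstract}

\section{Introduction}

When wealth helps applicants get admitted and admission creates wealth, a gap between two
populations can sustain itself. \citet{AAKRZ} capture this in a small model. A university
cares about a mixture of talent and wealth, with weight $\alpha$ on talent. It sees a score
that puts weight $\beta$ on talent, and admits those whose inferred value reaches a
threshold $\tau$. The admitted fraction becomes the mean wealth of the next generation. The
resulting dynamics can have three fixed points $z_1<z_2<z_3$, in which case populations
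below $z_2$ settle at $z_1$ and populations above it settle at $z_3$.

The main results of that paper are its Theorems 1--3, one for each intervention. As it does
not single out one of them, we reprove all three and keep its numbering.
\begin{enumerate}
\item \textbf{The Admission Threshold}: In the Gaussian model, lowering $\tau$ raises $z_1$
and $z_3$ and lowers $z_2$, provided there are three fixed points before and after. The
original proof argues separately for each point, and for $z_2$ it needs an auxiliary proof
by contradiction that uses the location of an inflection point. We solve the fixed point
equation for $\tau$. The solution is a curve that falls, rises and falls, and the $z_i$ are
its three inverse branches. That is the whole proof.

\item \textbf{The Score}: In the Gaussian model with three fixed points, moving $\beta$
towards $\alpha$ pulls the outer fixed points inwards. The original proof computes two
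covariance matrices and two posterior means, and then differentiates the resulting formula
in $\beta$. We use one projection in the plane. It shows that $\beta$ enters only through
the cosine of the angle between the score and the university's objective, so no derivative
in $\beta$ is needed.

\item \textbf{Subsidies}: Suppose a designer puts weight $\lambda$ on spending and
$1-\lambda$ on the shortfall from $z_2$, and has discount factor $\rho\ge\lambda$. From any
start in $[z_1,z_2)$, paying the whole shortfall at once is then optimal. The original proof
is an induction on the number of rounds, with a separate two-round calculation and a
re-indexed subproblem. We lower $\rho$ to $\lambda$. This leaves the loss of the single
payment unchanged and can only help its competitors, and at $\rho=\lambda$ the natural lower
bound on their loss telescopes.
\end{enumerate}

\subsection{Discussion and Limitations}
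The original proofs are elementary, and what we gain is the removal of case analysis,
computation and induction. No result of \citet{AAKRZ} is assumed; we use only calculus and
the independence of orthogonal components of a standard Gaussian vector. The arguments also
give slightly more: an exact criterion for three fixed points in the Gaussian model
(Corollary~\ref{cor:count}), and optimality against time-varying subsidies. For
completeness we include the partial converse to the subsidy theorem
(Theorem~\ref{thm:converse}). Its proof is the original one, condensed, and we claim no
simplification there. We keep the modelling restrictions of the source, including the
absence of competition between populations for places.

\subsection{Related Work}
Our tools are standard. Counting the fixed points of a sigmoid is familiar from
\citet{BD01} in the logistic case and \citet{MS03} in the Gaussian case, and solving for the
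parameter is a textbook way to draw a bifurcation diagram \citep{Strogatz}. \citet{MR94}
give a general theory of how extreme fixed points move when a map is shifted. Telescoping
an objective along a trajectory is the idea behind the most rapid approach paths of
\citet{SS75} and the reward shaping of \citet{NHR99}. Reading a discount factor as a
probability of continuing goes back at least to \citet{Shapley}. Different models of
selection across generations are studied by \citet{HK21} and \citet{PSDZ}.

The closest work is \citet{AAKRZ}, to whom the model and the theorems are due, and whose
proofs are the only earlier ones we know. We retain two of their steps: a payment closes
the shortfall by at most its own size, and Theorem~\ref{thm:score} ends by comparing two
maps outside $(z_1,z_3)$. They also observe that the constant in their update rule measures
how well the score is aligned with the objective. Our cosine is the geometric form of that
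observation.

\section{Preliminaries}

We write $\Phi$ for the standard Gaussian distribution function.

\begin{definition}
The \emph{orbit} of $x$ under a map $g$ is $x,g(x),g(g(x)),\dots$. A fixed point $z$
\emph{attracts} a set if the orbit of every point of that set converges to $z$.
\end{definition}

The following standard fact is not needed for Theorems~\ref{thm:threshold}--\ref{thm:oneshot}.

\begin{claim}\label{clm:orbit}
Orbits of a non-decreasing map $g$ are monotone. If $g$ is also a continuous map of $[0,1]$
into itself, the orbit of a non-fixed point $x$ converges to the nearest fixed point in the
direction of $g(x)-x$.
\end{claim}

\begin{proof}
Applying $g$ preserves the weak order between consecutive terms, and between a term and a
fixed point. So the orbit is monotone and never passes a fixed point. In $[0,1]$ it has a
limit, which is fixed by continuity.
\end{proof}

\section{Model}

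Populations do not interact, so we follow just one, with current mean wealth $x$.

\begin{assumption}\label{as:gauss}
An applicant's type (talent) $T\sim\mathcal N(0,\gamma^2)$ and wealth
$W\sim\mathcal N(x,\sigma^2)$ are independent, with $\gamma,\sigma>0$ fixed.
\end{assumption}

Let $\alpha,\beta\in[0,1]$ and $\tau\in\mathbb R$. The university sees the score
$S=\beta T+(1-\beta)W$, and the next generation has mean wealth
\[
f(x)=\Pr\bigl[\,\E[\alpha T+(1-\alpha)W\mid S]\ge\tau\,\bigr].
\]
This is the setting until Section~\ref{sec:subsidies}. If $\{\alpha,\beta\}=\{0,1\}$, the
score is independent of the objective, so $f$ takes only the values $0$ and $1$ and cannot
have three fixed points. Theorems~\ref{thm:threshold} and~\ref{thm:score} are then vacuous,
and we exclude this case.

\section{Wealth Dynamics and Their Fixed Points}

\subsection{The Update Rule as a Projection}

For $a\in[0,1]$, let $v_a=(a\gamma,(1-a)\sigma)$. As $a$ grows, $v_a$ travels along the
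segment from $(0,\sigma)$ to $(\gamma,0)$, so its polar angle $\theta_a$ decreases strictly
from $\pi/2$ to $0$.

\begin{lemma}\label{lem:update}
The update rule is
\[
f(x)=\Phi\left(\frac{(1-\alpha)x-\tau}{s}\right),
\qquad\text{where}\quad s=\|v_\alpha\|\cos(\theta_\beta-\theta_\alpha)>0.
\]
\end{lemma}

\begin{proof}
The vector $G=(T/\gamma,(W-x)/\sigma)$ is standard Gaussian, and
$aT+(1-a)W=(1-a)x+v_a\cdot G$. Seeing $S$ therefore amounts to seeing the standard Gaussian
$Z=e\cdot G$, where $e=v_\beta/\|v_\beta\|$. The component of $G$ orthogonal to $e$ is
centered and independent of $Z$, and $v_\alpha\cdot e=s$. Hence the university's posterior
mean is $(1-\alpha)x+sZ$, which reaches $\tau$ with the stated probability.
\end{proof}

In the notation of \citet{AAKRZ}, $s=1/K$.

\subsection{Fixed Points and Convergence}

All fixed points lie in $(0,1)$. Solving $f(x)=x$ for $\tau$ gives the threshold that holds
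wealth steady at $x$:
\begin{equation}\label{eq:h}
h(x)=(1-\alpha)x-s\,\Phi^{-1}(x),\qquad 0<x<1.
\end{equation}
The fixed points are thus the solutions of $h(x)=\tau$, and $h$ does not depend on $\tau$.

\begin{lemma}\label{lem:shape}
There is $u\in(0,1/2]$, independent of $\tau$, such that $h$ strictly decreases on $(0,u]$,
strictly increases on $[u,1-u]$, and strictly decreases on $[1-u,1)$. Hence $f$ has at most
three fixed points, and if it has three, there is one in each piece.
\end{lemma}

\begin{proof}
The derivative $h'(x)=1-\alpha-s\sqrt{2\pi}\exp\bigl(\Phi^{-1}(x)^2/2\bigr)$ is symmetric
about $1/2$, and increases strictly and continuously from $-\infty$ on $(0,1/2]$. Take $u$
to be its zero in that interval, or $u=1/2$ if it has none. A strictly monotone piece takes
the value $\tau$ at most once.
\end{proof}

The two lemmas are all that Theorems~\ref{thm:threshold} and~\ref{thm:score} require. As a
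by-product, they recover the conditions of \citet{AAKRZ} for one and for three fixed points,
and close the gap between those conditions noted in their Remark~1.

\begin{corollary}\label{cor:count}
If $1-\alpha\le s\sqrt{2\pi}$, then $f$ has exactly one fixed point. Otherwise
$I=[h(u),h(1-u)]$ is a non-degenerate interval in $(0,1-\alpha)$ centered at
$(1-\alpha)/2$, and $f$ has three fixed points for $\tau$ in the interior of $I$, two for
$\tau$ an endpoint, and one for $\tau\notin I$. A unique fixed point attracts $[0,1]$. If
there are three, $z_1<z_2<z_3$, then $z_1$ attracts $[0,z_2)$ and $z_3$ attracts $(z_2,1]$.
\end{corollary}

\begin{proof}
We have $u=1/2$ exactly when $h'(1/2)=1-\alpha-s\sqrt{2\pi}\le0$. The counts follow from
Lemma~\ref{lem:shape}, since $h$ runs continuously from $+\infty$ to $-\infty$. If $u<1/2$,
then \eqref{eq:h} gives $h(u)>0$ and $h(u)+h(1-u)=1-\alpha$, which locates $I$. Convergence
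follows from Claim~\ref{clm:orbit}: $f(x)-x$ has the sign of $h(x)-\tau$, and with three
fixed points the successive signs are $+,-,+,-$.
\end{proof}

\section{Interventions on Long Term Wealth}

\subsection{Lowering the Admission Threshold}

Whenever $f$ has three fixed points we call them $z_1<z_2<z_3$, and display only the
parameter that varies.

\begin{theorem}\label{thm:threshold}
Let $\tau'<\tau$ be thresholds that both give three fixed points, for the same
$\alpha,\beta,\gamma,\sigma$. Then
\[
z_1(\tau')>z_1(\tau),\qquad z_2(\tau')<z_2(\tau),\qquad z_3(\tau')>z_3(\tau).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shape}, $z_i(\cdot)$ is the inverse of $h$ on its $i$-th piece. It is
therefore strictly decreasing for $i=1,3$ and strictly increasing for $i=2$.
\end{proof}

So long as three fixed points remain, a lower threshold thus improves both attracting
outcomes and shrinks the basin of the poorer one.

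\subsection{Aligning the Score with the Objective}

We next hold $\alpha,\tau,\gamma,\sigma$ fixed and vary $\beta$.

\begin{theorem}\label{thm:score}
Suppose that $\beta$ gives three fixed points, and that $\beta<\beta'\le\alpha$ or
$\alpha\le\beta'<\beta$. Then every fixed point for $\beta'$ lies strictly between
$z_1(\beta)$ and $z_3(\beta)$. In particular, if $\beta'$ also gives three fixed points,
\[
z_1(\beta')>z_1(\beta)\qquad\text{and}\qquad z_3(\beta')<z_3(\beta).
\]
\end{theorem}

\begin{proof}
Passing to $\beta'$ shrinks the angle $|\theta_\beta-\theta_\alpha|$, and so strictly
increases $s$. By \eqref{eq:h}, the new curve $\tilde h$ lies strictly above $h$ on
$(0,1/2)$ and strictly below $h$ on $(1/2,1)$. Three fixed points force $u<1/2$ in
Lemma~\ref{lem:shape}, so
\[
\tilde h(x)>h(x)\ge\tau\ \text{ for }x\le z_1(\beta),
\qquad
\tilde h(x)<h(x)\le\tau\ \text{ for }x\ge z_3(\beta).
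\]
Neither range contains a solution of $\tilde h(x)=\tau$.
\end{proof}

This explains why a test that measures only talent need not minimize the disparity: the
angle closes at $\beta=\alpha$, and widens again as $\beta$ continues towards $1$.

\subsection{Direct Subsidies}\label{sec:subsidies}

We now drop the Gaussian form. \citet{AAKRZ} allow any continuous increasing $f$ with three
fixed points and the sign pattern $+,-,+,-$ for $f(x)-x$. We need only part of this.

\begin{assumption}\label{as:general}
The map $f$ is non-decreasing, has fixed points $z_1<z_2$, and satisfies $f(x)<x$ on
$(z_1,z_2)$.
\end{assumption}

A population starts at $\mu_0\in[z_1,z_2)$; at $\mu_0=z_2$ there is nothing to pay. An
intervention makes payments $C_t\ge0$, and wealth evolves by $\mu_{t+1}=f(\mu_t+C_t)$. By
monotonicity it never falls below $z_1$. The intervention is \emph{$k$-shot} if $k$ is the
first time with $\mu_k\ge z_2$, where $k=\infty$ if there is no such time. Write
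$d_t=\max\{z_2-\mu_t,0\}$ for the shortfall, so that $d_k=0$ for finite $k$. Given
$\lambda,\rho\in[0,1)$, the designer's loss is
\begin{equation}\label{eq:loss}
L=\lambda\sum_{0\le t<k}\rho^tC_t+(1-\lambda)\sum_{1\le t<k}\rho^td_t
=\sum_{0\le t<k}\bigl(\lambda\rho^tC_t+(1-\lambda)\rho^{t+1}d_{t+1}\bigr).
\end{equation}
The single payment $C_0=d_0$ is $1$-shot, because $f(z_2)=z_2$. Its loss is $\lambda d_0$
whatever the value of $\rho$.

\begin{theorem}\label{thm:oneshot}
Under Assumption~\ref{as:general}, if $\rho\ge\lambda$, then every intervention has
$L\ge\lambda d_0$. Hence paying $z_2-\mu_0$ at once is optimal. The inequality is strict if
$k\ge2$, $C_0>0$ and $\rho>0$.
\end{theorem}

\begin{proof}
In every round $t<k$ we have $C_t+d_{t+1}\ge d_t$: either $C_t\ge d_t$, or
$\mu_t+C_t\in[z_1,z_2)$ and so $\mu_{t+1}\le\mu_t+C_t$. Lowering $\rho$ to $\lambda$ in
\eqref{eq:loss} and then applying this bound gives
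\[
L\;\ge\;\sum_{0\le t<k}\lambda^{t+1}\bigl(C_t+d_{t+1}-\lambda d_{t+1}\bigr)
\;\ge\;\sum_{0\le t<k}\bigl(\lambda^{t+1}d_t-\lambda^{t+2}d_{t+1}\bigr)
\;=\;\lambda d_0 .
\]
The last step also holds for $k=\infty$, since $d_t\le z_2-z_1$.

If $k\ge2$ and $C_0>0$, then $d_1>0$ and $\mu_0+C_0\in(z_1,z_2)$. The term $t=0$ then makes
the first inequality strict if $\rho>\lambda$, and the second strict if $\lambda>0$.
\end{proof}

Theorem~3 of \citet{AAKRZ} is the case of constant payments $C_t=C$ and finite $k$. There
$C>0$ automatically, so every such intervention with $k\ge2$ is strictly worse than the
single payment, unless $\rho=\lambda=0$, when all losses vanish.

The proof has a plain reading. At $\rho=\lambda>0$, suppose that after each round the
designer is forced, with probability $1-\lambda$, to stop and pay off the remaining
shortfall. The expected total outlay is exactly $L/\lambda$. Whenever the stop comes, the
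outlay is at least $d_0$, because below $z_2$ wealth rises only by being paid for.

\begin{remark}
For time-varying payments and $\mu_0=z_1$, the condition $\rho\ge\lambda$ is also necessary.
Paying nothing in the first round and $d_0$ in the second has loss
$(1-\lambda)\rho d_0+\lambda\rho d_0=\rho d_0$.
\end{remark}

We finish with the partial converse of \citet{AAKRZ}. It concerns constant subsidies that
reach $z_2$, a requirement they impose in the first line of their proof.

\begin{theorem}\label{thm:converse}
Under Assumption~\ref{as:general}, suppose the constant subsidy $C$ is $k$-shot for a finite
$k$. If $\rho<\lambda(1-C/d_0)$, its loss is less than $\lambda d_0$.
\end{theorem}

\begin{proof}
The orbit $\mu_0,\dots,\mu_k$ of $x\mapsto f(x+C)$ is monotone by Claim~\ref{clm:orbit} and
ends above its start, so $d_t\le d_0$ for $t\le k$. The hypothesis says
$\lambda C<(\lambda-\rho)d_0$, and \eqref{eq:loss} gives
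\[
L\le\frac{\lambda C+(1-\lambda)\rho d_0}{1-\rho}<\lambda d_0.\qedhere
\]
\end{proof}

Every $C$ larger than $\Delta=\sup_{x\in[z_1,z_2]}(x-f(x))$ has finite $k$, since each round
either reaches $z_2$ or gains at least $C-\Delta$. So if $\rho<\lambda(1-\Delta/d_0)$, all
constant subsidies slightly above $\Delta$ beat the single payment, which is their
Corollary~1.

\end{document}
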